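# Approximate Axioms for Lower and Upper Desirability: Imprecise Subjects Admit Them Only up to Three Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A lower (upper) desirability is a modeller's lower (upper) probability that a subject finds a given gamble almost desirable. We ask whether the consistency of such assessments, on a space of $n$ outcomes, can be tested on a bounded number of gambles at a time. For $n\ge3$ no such test is exact. If the subject is Bayesian, or if only lower desirabilities are given, consistency on every $k$ gambles implies consistency up to an error $O(\sqrt{n/k})$. Our main result concerns an imprecise subject, with both lower and upper desirabilities: the worst-case error tends to zero with $k$ if and only if $n\le3$. On four or more outcomes there are, for every $k$, assessments of all gambles that are coherent on every $k$ of them and still incur a sure loss of at least $1/750$ per unit stake.

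**Keywords.** Hierarchical uncertainty model, upper desirability, coherence, sure loss, axiomatisation.

## 1 Introduction

Coherence is defined by conditions on arbitrarily many gambles at once. For first-order models far less is needed: on a linear space, coherent lower previsions are characterised by three axioms, none of which involves more than three gambles [13].

De Cooman [4, 5] introduced a second-order model in which a modeller states, for each gamble, her lower probability that a subject finds it almost desirable. His Precision–Imprecision Equivalence says that the consistency criteria are the same whether or not the subject is taken to be Bayesian. These criteria again involve arbitrarily many gambles. The paper [4] closes with two concerns: upper desirability is left out, and second-order bets are hard to call.

This paper admits upper desirability and asks how many gambles must be examined together. Equivalently, how many second-order bets must be called to expose a modeller who is inconsistent by a given amount? For a Bayesian subject, a number depending only on that amount and on the number of outcomes is enough. For an imprecise subject we show that this remains true on three outcomes and is false on four. From four outcomes on, no sound system of axioms of bounded size describes the model even approximately.

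Consistency conditions in terms of arbitrary finite families of bets are familiar from random choice [10]. Exact finite axiomatisations have been ruled out for binary choice probabilities [7] and for measurable majorities [11], with the underlying set allowed to grow. Here the possibility space is fixed and approximation is allowed. The closest geometric work we know is that of Abam, Lavasani and Pankratov [1] on finding a convex set of maximum signed weight. That problem is solvable in polynomial time in the plane, and they show it is NP-hard in three dimensions. Neither fact bounds the number of gambles in a consistency test. We borrow their device of placing negative weights on segments between positive ones.

Section 2 fixes notation and Section 3 states the results. Section 4 treats the Bayesian subject by standard methods. Section 5 deals with two outcomes and constructs the counterexample on four. Sections 6 and 7 prove the positive result on three outcomes, and Section 8 concludes.

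## 2 Preliminary Notions

Let $\Omega$ have $n<\infty$ elements. As in [4], $\mathcal L(\Omega)$ is the space of gambles, $\mathbb P$ the simplex of linear previsions, and $\mathbb D$ the collection of coherent sets of almost desirable gambles. These are the closed convex cones that contain all non-negative gambles and no uniformly negative one. They correspond to the non-empty compact convex sets $\mathcal M(D)\subseteq\mathbb P$, with $X\in D$ if and only if $P(X)\ge0$ for all $P\in\mathcal M(D)$. A Bayesian subject has $D=D_P=\{X:P(X)\ge0\}$.

An *assessment* consists of a domain $\mathcal K\subseteq\mathcal L(\Omega)$ and functions $0\le\underline d\le\overline d\le1$ on it, the lower and upper desirabilities. An *i-mixture* is a finitely supported probability $\nu$ on $\mathbb D$. A *p-mixture* is one carried by the sets $D_P$. We write $\nu(X)=\nu\{D:X\in D\}$. Every notion below has an i-version and a p-version, and the i-version is meant when the prefix is omitted.

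**Definition 1.** An assessment with finite domain is *reasonable* if some mixture satisfies $\underline d\le\nu\le\overline d$. It is *representable* if, in addition, each bound is attained by such a mixture. A general assessment has either property if all its finite restrictions do.

By the lower envelope theorem [13], these are the conditions of avoiding sure loss and of coherence. If upper desirabilities are ignored, they are the notions of [4].

A *book* is a finitely supported $w:\mathcal K\to\mathbb R$. A positive stake $w(X)$ is a bet on $X$ being almost desirable, and a negative stake is a bet against. The total stake, the price the modeller will pay, and her largest possible payoff are
$$|w|=\sum_X|w(X)|,\qquad \pi(w)=\sum_X\big[w^+(X)\underline d(X)-w^-(X)\overline d(X)\big],\qquad h(w)=\max_{D}\sum_{X\in D}w(X).$$
By separation in finite dimensions, an assessment is reasonable if and only if $\pi(w)\le h(w)$ for all books. In the spirit of [12], its *rate of sure loss* is
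$$\sup_{w\ne0}\ \frac{[\pi(w)-h(w)]^+}{|w|}.$$
By the same separation argument, this is the least amount by which all intervals $[\underline d(X),\overline d(X)]$ must be widened on both sides to make the assessment reasonable.

## 3 Local Consistency

**Definition 2.** An assessment is *$k$-reasonable* (*$k$-representable*) if its restriction to every set of at most $k$ gambles is reasonable (representable). We write $\Delta_i(n,k)$ and $\Delta_p(n,k)$ for the supremum of the rate of sure loss over all $k$-reasonable assessments on $n$ outcomes, in the two versions.

A representable assessment of $k$ gambles extends to a representable one on $\mathcal L(\Omega)$, by taking envelopes of mixtures. So a $k$-representable assessment satisfies every sound axiom that constrains at most $k$ gambles at a time.

**Theorem 3.** *Let $k\ge2$.*

1. *$\Delta_p(n,k)\le C\sqrt{n/k}$ for an absolute constant $C$. The same bound holds in the i-version for assessments with $\overline d\equiv1$.*
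2. *If $n\le2$, then $\Delta_i(n,k)=0$.*
3. *$\Delta_i(3,k)>0$, and $\Delta_i(3,k)=O((\log\log k)^{-1/7})$ as $k\to\infty$.*
4. *If $n\ge4$, then $\Delta_i(n,k)\ge1/750$.*

*The lower bounds in 3 and 4 are witnessed by $k$-representable assessments on all of $\mathcal L(\Omega)$.*

**Corollary 4.** *For an imprecise subject on $n$ outcomes, the following holds if and only if $n\le3$: for every $\varepsilon>0$ there is a $k$ such that every $k$-representable assessment on $\mathcal L(\Omega)$ is uniformly within $\varepsilon$ of a representable one. For a Bayesian subject it holds for every finite $n$.*

*Proof.* An assessment within $\varepsilon$ of a representable one has rate of sure loss at most $\varepsilon$. So statement 4 gives the negative part.

For the positive parts, write $\Delta$ for the relevant $\Delta_i(n,k)$ or $\Delta_p(n,k)$, and take a $(k+1)$-representable assessment. Shrink one of its intervals to one of its endpoints. The result is $k$-reasonable. By compactness, some function $\mathcal L(\Omega)\to[0,1]$ lies within $\Delta$ of all the resulting intervals and agrees with a mixture on each finite set. Choose such a function for every endpoint of every interval. Their lower and upper envelopes form a representable assessment within $\Delta$ of the given one. ∎

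## 4 Precise First-Order Model

*Proof of Theorem 3.1.* Let $|w|=1$. Draw $k$ gambles independently with probabilities $|w(X)|$, and give each draw the stake $\operatorname{sign}w(X)/k$. The resulting book $w'$ has expected price $\pi(w)$. The half-spaces $D_P$ have Vapnik–Chervonenkis dimension at most $n$. For a class of that dimension, the expected uniform deviation of the empirical measure is $O(\sqrt{n/k})$ [6]. Applying this to the positive and negative stakes separately gives
$$\pi(w)=\mathbb E\,\pi(w')\le\mathbb E\,h(w')\le h(w)+C\sqrt{n/k}.$$
If $\overline d\equiv1$, removing negative stakes does not decrease $\pi-h$. For non-negative books the two versions of $h$ agree, because every $D$ lies in some $D_P$. ∎

The error cannot be removed. The next proof uses the classical "ghost" functions of tomography.

**Proposition 5.** *Let $n\ge3$ and $k\ge1$. There is a function $d$ on $\mathcal L(\Omega)$ that agrees with a p-mixture on every $k$ gambles, but is not reasonable even when read as a lower desirability alone.*

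*Proof.* Let $B$ be a ball of radius $r$ whose concentric ball of radius $3^{k+2}r$ lies in $\mathbb P$. Let $\mu$ be the signed measure on $\mathbb P$ with density $c(1-2I_B)$ and total mass one. Put $H_X=\{P:P(X)\ge0\}$ and $d(X)=\mu(H_X)$.

Given $X_1,\dots,X_k$, choose vectors $a_j$ of length $3^jr$ along which $P\mapsto P(X_j)$ is constant. The function
$$g=\sum_{T\subseteq\{1,\dots,k\}}(-1)^{|T|}I_{B+\sum_{j\in T}a_j}$$
integrates to zero over $\mathbb P$ and over each $H_{X_j}$. Its balls are disjoint, so $c(1-2I_B+g)$ is a probability density. It reproduces the $k$ values of $d$.

Suppose $d$ were a reasonable lower desirability. By [4, Theorem 4] and weak compactness, some Borel probability $\nu$ on $\mathbb P$ would satisfy $\nu(H)\ge\mu(H)$ for all closed half-spaces. Exhausting the complement of $H$ by closed half-spaces gives equality. Then $\nu$ and $\mu$ have the same Fourier transform, which is impossible since $\mu(B)<0$. ∎

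Taking $\underline d=\overline d=d$ proves the first half of Theorem 3.3.

## 5 Imprecise First-Order Model: Two Outcomes, and Four or More

*Proof of Theorem 3.2.* Take $n=2$, a finite domain, and $\mathbb P=[0,1]$. Gambles with $H_X$ empty or equal to $\mathbb P$ impose no condition beyond 1-reasonableness. For $u$ uniform on $(0,1)$, let $\mathcal M_u$ be the intersection of the sets $H_X=[a,1]$ with $\underline d(X)>u$ and the sets $H_X=[0,b]$ with $\underline d(X)>1-u$. It is non-empty, since $H_X\cap H_Y=\emptyset$ implies $\underline d(X)+\underline d(Y)\le1$. The probability that $\mathcal M_u\subseteq H_Z$ is $\max\{\underline d(X):H_X\subseteq H_Z\}$. By 2-reasonableness this lies in $[\underline d(Z),\overline d(Z)]$. ∎

For the counterexample we need a graph. Let $\psi_1,\psi_2,\psi_3$ be strictly increasing partial maps of $\{1,\dots,q\}$ into itself. Take two *outer classes* $L$ and $R$, both copies of $\{1,\dots,q\}$. Take three *inner classes* $C_b$, where $C_b$ has one vertex for each $a$ in the domain of $\psi_b$. Join that vertex to $a\in L$ and to $\psi_b(a)\in R$.

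**Lemma 6.** *For every $k$, the maps can be chosen so that each domain has at least $(1-1/250)q$ elements and the graph has no cycle of length at most $4k$.*

*Proof.* Free groups are residually torsion-free nilpotent [9]. So there is a torsion-free nilpotent group with generators $g_1,g_2,g_3$ in which no non-empty reduced word of length at most $2k$ is trivial. Such a group has an invariant linear order and is amenable. Number a sufficiently invariant Følner set in increasing order, and let $\psi_b$ be left multiplication by $g_b$ wherever this stays in the set. A cycle of length at most $4k$ would give a forbidden relation. ∎

*Proof of Theorem 3.4.* Let $n=4$ first. A *branch* is the union of one outer and one inner class. There are six branches, and the edges within each form a matching. A *component* of a branch is one of these edges or an unmatched outer vertex.

**The embedding.** We place each vertex $v$ at a point $(z_v,t_v)\in\mathbb R^2\times\mathbb R$ so that the following holds.

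(E) For each component $e$ of each branch $B$, some affine function $\ell_e$ satisfies $\ell_e(z_v)\le t_v$ on $B$, with equality exactly on $e$.

Assign to the five classes $\Gamma$ the corners $p_\Gamma$ of a regular pentagon. Fix a vector $e_0$ parallel to none of its chords. For a branch $B=\Gamma\cup C_b$, let $n_B$ be normal to $p_\Gamma-p_{C_b}$, with $n_B\cdot e_0=1$. For $v$ in a class $\Gamma$, put $(z_v,t_v)=(p_\Gamma+\eta\xi_v,\eta\tau_v)$, with $\eta>0$ small.

The outer vertex $a$ gets $\xi=ae_0$ and $\tau=a^2$. If $a_1<a_2<\cdots$ is the domain of $\psi_b$, the $j$th vertex of $C_b$ gets $\tau_j=j$ and a vector $\xi_j$ such that
$$n_{L\cup C_b}\cdot(\xi_{j+1}-\xi_j)=\frac1{a_j+a_{j+1}},\qquad n_{R\cup C_b}\cdot(\xi_{j+1}-\xi_j)=\frac1{\psi_b(a_j)+\psi_b(a_{j+1})}.$$
This is possible because the two normals are independent.

Let $e$ be an edge of $B=\Gamma\cup C_b$ with outer end $a$. Since $\psi_b$ is increasing, the function $\tau_v-2a\,n_B\cdot\xi_v$ has a unique minimum on each class of $B$, at the end of $e$ in that class. Take
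$$\ell_e(z)=2a\,n_B\cdot(z-p_\Gamma)+\eta\,\ell'(z),$$
with $\ell'$ affine, of bounded slope, and chosen to give equality at both ends. As $\ell'$ varies by $O(\eta)$ within a class, (E) holds for small $\eta$. For an unmatched vertex $a$, make $\ell'$ sufficiently negative near $p_{C_b}$ instead. Property (E) survives small perturbations, so we may assume that no four of the points are coplanar.

**The gambles.** Identify $\mathbb P$ with a large tetrahedron in the three-dimensional space of affine functions $\ell$ on $\mathbb R^2$, with every $\ell_e$ in its interior. Let $X_v$ be the gamble with prevision $t_v-\ell(z_v)$ under $\ell$. For $u,v$ in different classes put $X_{uv}=(X_u+X_v)/2$. Let $D_B$ be the cone generated by the non-negative gambles and the $X_v$ with $v\in B$. It is coherent by (E).

A chord of the pentagon contains no third corner and no midpoint of another chord. So for small $\eta$, and a tetrahedron large enough to contain finitely many separating functions,
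$$X_v\notin D_B\ \text{ unless } v\in B,\qquad X_{uv}\notin D_B\ \text{ unless } u,v\in B.\tag{1}$$

Let $v$ lie in the component $e$ of $B$. Perturb $\ell_e$ slightly so that it increases at $z_v$ and is unchanged at the other end of $e$, if there is one. Call the resulting prevision $P_{v,B}$, and call $\{X\in D_B:P_{v,B}(X)<0\}$ a *cap* of $e$. It contains $X_v$ and no other vertex gamble. If $e=\{u,v\}$, it also contains $X_{uv}$.

On $D_B$, the prevision $\ell_e$ vanishes only on the cone spanned by the gambles of $e$. By compactness, the unit vectors in the caps approach this cone as the perturbation shrinks. The cones of vertex-disjoint components, in any branches, meet only in $0$. We may therefore assume that their caps are disjoint.

The graph has no triangles, so for each gamble $X$ there is a vertex $v(X)$ common to all components that have a cap containing $X$. Let $S(X)$ consist of $v(X)$ and its at most three neighbours.

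**The assessment.** A *plan* $\varphi$ assigns to each vertex one branch containing it, in which the vertex *abstains*. It is *valid on* a set $S$ if every edge within $S$ has an end that abstains in the branch of that edge. Let $\nu_\varphi$ give weight $1/6$ to each of the coherent sets
$$D_B\cap\bigcap_{v:\,\varphi(v)=B}D_{P_{v,B}}.$$
Then $\nu_\varphi(X)$ depends only on the restriction of $\varphi$ to $S(X)$. Define $\underline d(X)$ and $\overline d(X)$ as its minimum and maximum over the plans valid on $S(X)$.

This assessment is $k$-representable. Take $X_1,\dots,X_k$ and a plan, valid on $S(X_1)$, that attains a chosen bound at $X_1$. The union $S$ of the $S(X_j)$ has at most $4k$ vertices, so it induces a forest. Root its trees, one of them at $v(X_1)$. Let every non-root vertex of $S\setminus S(X_1)$ abstain in the branch of the edge to its parent. The new plan is valid on $S$. Its mixture respects all $k$ intervals and attains the chosen bound.

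**The sure loss.** By (1), both desirabilities of $X_v$ are $1/3$ for outer $v$ and $1/6$ for inner $v$. Also $\overline d(X_{uv})=0$ if $u,v$ are both outer or both inner. The same holds if $uv$ is an edge, because then $v(X_{uv})\in\{u,v\}$, and a valid plan removes a cap containing $X_{uv}$.

Form a book $w$ by spreading the following stakes uniformly:

- $+1$ over the $X_v$ of each of the five classes;
- $-1$ over the $X_{uv}$ of the edges of each of the six branches;
- $-12$ over all $X_{uv}$ of each of the four pairs of classes of the same kind.

Then $|w|=59$ and $\pi(w)=7/6$.

Fix $D\in\mathbb D$, and let $y_\Gamma$ be the fraction of $v\in\Gamma$ with $X_v\in D$. If $X_u,X_v\in D$, then $X_{uv}\in D$. Hence the stakes on a branch $\Gamma\cup C_b$ pay at most $1+\frac1{250}-y_\Gamma-y_{C_b}$, and those on a pair of the same kind pay at most $-12y_\Gamma y_{\Gamma'}$. Use the first bound for the branch with the largest outer and inner fractions, and bound the other branches by zero. This gives
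$$\sum_{X\in D}w(X)\le1+\tfrac1{250}+\sum_{\text{four pairs}}\big[\min(y_\Gamma,y_{\Gamma'})-12y_\Gamma y_{\Gamma'}\big]\le1+\tfrac1{250}+\tfrac4{48}.$$
The rate of sure loss is at least $(\frac1{12}-\frac1{250})/59>1/750$.

For $n>4$, partition $\Omega$ into four cells and let $X_*$ be the cellwise minimum of $X$. Give $X$ the interval of $X_*$. The set $\{X:X_*\in D\}$ is coherent whenever $D$ is, so $k$-representability is preserved. The same book gives the same loss. ∎

## 6 Curves and Patches

From now on $n=3$, and $\mathbb P$ is a triangle in the plane. Up to a positive factor, a non-constant gamble has prevision $t-P\cdot u_\theta$, where $u_\theta$ is the unit vector at angle $\theta$. A *curve* is the support function $f(\theta)$ of a non-empty compact convex subset of the plane. It *accepts* the gamble if $f(\theta)\le t$, and *rejects* it otherwise. The curve of $\mathcal M(D)$ accepts exactly the non-constant gambles of $D$. Write $w(f)$ for the payoff of a book under $f$, and put $h^*(w)=\max_fw(f)\ge h(w)$.

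**Proposition 7.** *For $0<\varepsilon<1/2$ there is a $k\le\exp\exp O(\varepsilon^{-7})$ such that, for every $k$-reasonable assessment on three outcomes and every book of non-constant gambles, $\pi(w)\le h^*(w)+22\varepsilon|w|$.*

This implies the rest of Theorem 3.3. Bets on constant gambles can be dropped. Give the three indicators of singletons both desirabilities $1$, which preserves $k$-reasonableness, and add a stake $|w|$ on each. A curve accepting all three comes from a coherent set. A curve rejecting one of them forfeits $|w|$, and can gain no more than that on $w$. Applying the proposition to the enlarged book gives $\pi(w)\le h(w)+88\varepsilon|w|$.

In proving Proposition 7 we may assume, by continuity and scaling, that $w$ has integer stakes and $|w|=N/2$. Here $N$ is a power of two, as large as we wish. Split $w$ into $N/2$ *bets* of stake $\pm1$. Add $N/16$ dummy positions at each of eight equally spaced angles, and arrange all positions around $\mathbb Z_N$ in order of angle.

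An interval $I=(a,b]$ of positions has *length* $|I|=b-a$ and *arc* $[\theta_a,\theta_b]$. It is *short* if $|I|\le N/8$. The dummies ensure that its arc is then smaller than a half-circle. On such an arc, centred at $\theta_0$, use the coordinate $\tan(\theta-\theta_0)$ and divide heights by $\cos(\theta-\theta_0)$. Curves become convex functions. Bets become points, accepted when they lie on or above the graph. Conversely, a function on the circle that is locally convex in these coordinates is a curve.

Let $\gamma$ be a curve and $I$ a short interval. Over the arc of $I$, let $\gamma^+$ be the chord of $\gamma$, and let $\gamma^-$ be the maximum of its two inward one-sided tangents at the ends. (On a one-point arc both equal $\gamma$.) A *patch* of $\gamma$ on $I$ is a convex function between $\gamma^-$ and $\gamma^+$. Replacing $\gamma$ by a patch gives a curve. Patching a patch, on $I$ or on a subinterval, gives a patch.

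Let $U(\gamma,I)$ be the set of bets in $I$ that $\gamma^-$ accepts and $\gamma^+$ rejects. All patches agree on the other bets of $I$. We say that $f$ *meets* $\gamma$ on $I$ if $\gamma^-<f<\gamma^+$ somewhere on the arc. Membership of $U$ and meeting both pass from an interval to any larger short one. A curve *splits* a set of bets if it accepts some and rejects others.

**Lemma 8.**

1. *If $f$ does not meet $\gamma$ on a short interval $I$, it does not split $U(\gamma,I)$. Moreover, there are at most two critical points with the following property. If $I'\subseteq I$ and no critical point is interior to the arc of $I'$, then $U(f,I')$ is disjoint from $U(\gamma,I)$ and is not split by $\gamma$.*
2. *Suppose $f$ meets $\gamma$ on two adjacent intervals with short union. Over the arc of the union, draw the segment from the left end of $f$ to the right end of $\gamma$. Its slope is at least the right derivative of $f$ at the left end, and at most the left derivative of $\gamma$ at the right end. The analogous statement holds for the segment from $\gamma$ to $f$.*

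*Proof.* 1. If $\gamma$ is not affine on the arc, then $\gamma^-<\gamma^+$ in its interior. So either $f\ge\gamma^+$ throughout or $f\le\gamma^-$ throughout. Take as critical point a minimiser of $f-\gamma^+$ in the first case, and the corner of $\gamma^-$ in the second. If $\gamma$ is affine, $U(\gamma,I)$ is empty. Take the ends of $\{f\le\gamma\}$, or a minimiser of $f-\gamma$ if that set is empty. In every case, either all patches of $f$ on $I'$ are at least $\gamma^+$, or all are at most $\gamma^-$. The claims follow.

2. Let $\ell$ be the line extending the chord of $\gamma$ over the second interval. The convex function $f-\ell$ is positive at a meeting point in the first interval and negative at one in the second. So it is positive at the left end, and its tangent there is negative at the right end. The slope of the segment therefore lies between the right derivative of $f$ and the slope of $\ell$, which is at most the left derivative of $\gamma$. Reflection gives the other direction. ∎

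We call these segments *bridges*. They let a curve pass from $f$ to $\gamma$ or back. In particular, let $S$ be the middle of five consecutive intervals with short union $5S$, and let $f$ meet $\gamma$ on the outer four. Then:

(B) Every patch of $\gamma$ on $S$ extends to a patch of $f$ on $5S$, and $f$ on $S$ extends to a patch of $\gamma$ on $5S$.

We need two further tools. The first goes back to Willard [14].

**Lemma 9.** *A finite family of points in the plane can be partitioned into $r_0=\varepsilon^{-O(1)}$ cells so that, for every closed half-plane, the cells it splits hold at most a fraction $\varepsilon$ of the points.*

*Proof.* By the ham-sandwich theorem, two crossing lines leave at most a quarter of the points in each open quadrant. Cut the points on each line into $O(1/\varepsilon)$ consecutive groups, each either at a single location or holding at most a fraction $\varepsilon/16$. Repeat within each quadrant. A half-plane splits at most three quadrants and one group per line. After $j$ rounds the fraction in split cells is at most $(3/4)^j+\varepsilon/2$. ∎

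The second is a theorem of Jiang, Munagala and Wang [8, Theorem 1]. If finitely many voters weakly order finitely many candidates, there is a committee of at most $m$ candidates such that no candidate is strictly preferred to all its members by a fraction $32/m$ of the voters.

For a bet $x$ and a curve $f$, let $\rho(x,f)$ be the least integer $s\le N/16$ with $x\in U(f,(x-s,x+s])$, or $\infty$ if there is none. Let the bets vote on the curves, preferring smaller $\rho$. Only finitely many vectors $\rho(\cdot,f)$ occur. With $m=\lceil32/\varepsilon\rceil$ we obtain curves $\gamma_1,\dots,\gamma_m$ such that, writing $\rho_i(x)=\rho(x,\gamma_i)$,
$$\#\{x:\rho(x,g)<\min_i\rho_i(x)\}\le\varepsilon N\quad\text{for every curve }g.\tag{2}$$

## 7 Imprecise First-Order Model: Three Outcomes

We arrange most bets in a tree of bounded branching. We then show that a selection of bets which looks consistent at each vertex of the tree is close to a curve, and that some such selection pays nearly the price of the book. Put
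$$\delta=\varepsilon/m,\qquad E=\lceil144m^2/(\delta\varepsilon)\rceil,\qquad\Lambda=\lceil10mE/\varepsilon\rceil=O(\varepsilon^{-7}).$$

We first use random shifting in the manner of Baker [2]. Rotate $\mathbb Z_N$ uniformly at random and call its dyadic intervals *blocks*. Choose $a$ uniformly from $\{\Lambda,\dots,2\Lambda-1\}$. The *nodes* are the whole circle, called the root, and the blocks of length $N2^{-a-j\Lambda}\ge1$ with $j\ge0$. The *children* of a node are the largest nodes properly inside it. Discard a bet $x$ if, for some finite $\rho=\rho_i(x)$, one of the following holds:

- $\rho\le2^\Lambda$;
- $\rho$ is within a factor $4^E$ of the length of a non-root node;
- there is a smallest non-root node $J\ni x$ longer than $\rho$, and either $x$ is among its first or last $\delta|J|$ positions, or $(x-\rho,x+\rho]$ does not lie in one block of length $2^{-E}|J|$.

The first rule affects only bets near a change of angle, at most $\varepsilon N$ of them when $N$ is large. The second applies with probability at most $m(4E+1)/\Lambda$. The third adds probability at most $m(2\delta+2^{1-E})$. So we can fix a choice that discards at most $4\varepsilon N$ bets. Let $V$ be the set of remaining bets. For $x\in V$ in a non-root node $J$ we have:

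(V1) If $\rho_i(x)<|J|$, then $x\in U(\gamma_i,S)$ for every short block $S\ni x$ with $|S|\ge2^{-E}|J|$.

(V2) Otherwise $\rho_i(x)>4^E|J|$, so $x\notin U(\gamma_i,I)$ whenever $|I|\le4^E|J|$.

(V3) If $\rho_i(x)<|J|$ and $x$ is among the first or last $\delta|J|$ positions of $J$, then $\rho_i(x)$ is less than the length of the children of $J$.

The *index* of $x$ in $J$ is the least $i$ with $\rho_i(x)<|J|$, or $m+1$ if there is none. It does not decrease as $J$ shrinks, and it equals $m+1$ in the smallest nodes.

We define sets of bets called *modules*, each with a node and an index. The root module is $V$, with the root node and index $1$. A module with node $J$ and index $i\le m$ is partitioned into submodules. Two bets stay together if they lie in the same child $J'$, have the same index $j$ in $J'$, and are treated alike by each $\gamma_l$ with $i\le l<j$. If $j=m+1$, they must also share a cell of Lemma 9, applied to the bets in $J'$. The submodule has node $J'$ and index $j$. Modules of index $m+1$ are *terminal*. Each module has at most $r=2^{2\Lambda+m}(m+1)r_0$ submodules.

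A *patchwork* is a set $G\subseteq V$ obtained as follows. The root module is *active*. At each active non-terminal module $A$, choose a curve $f_A$. Submodules that it wholly accepts go into $G$, those it wholly rejects stay out, and those it splits become active. From an active terminal module, take any subset.

**Lemma 10.** *For every patchwork $G$ there is a curve $g$ whose set of accepted bets in $V$ differs from $G$ in at most $5\varepsilon N$ bets.*

*Proof.* We build $g$ from the top down by *processing* certain active modules, at most one per node, starting at the root. When a non-root module with node $J$ and index $i$ is processed, $g$ equals $\gamma_i$ on $J$ and is replaced there by a patch. Let $A$ be the module being processed, with node $J$ and index $i$, and write $f=f_A$.

**Step 1: lost blocks.** Consider the short blocks in $J$ that are at least as long as its children. Let $\kappa(S)$ be the least $j\ge i$ such that $f$ meets $\gamma_j$ on $S$, or $m+1$ if there is none. For $i\le j\le m$, a *$j$-exit* is a maximal block with $\kappa>j$. Let $e(J)$ be the total length of the children with $\kappa>i$. For each $j$, the $j$-exits have total length at most $e(J)$.

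Fix a block length $\sigma$. In each $j$-exit of length at least $\sigma$, mark the first and last block of length $\sigma$. For each critical point of $f$ and $\gamma_j$ on that exit, also mark one such block whose arc contains it. A block of length $\sigma$ is *lost* if it is within three blocks of a marked one. An exit $Z$ accounts for lost length at most $28\sigma$ for each $\sigma\le|Z|$. Hence
$$\sum_\sigma(\text{length lost at }\sigma)\le56\,m\,e(J).\tag{3}$$

If $S$ is not lost, the blocks of $J$ within three blocks of $S$ have the same $\kappa$. Moreover, for $i\le j<\kappa(S)$, the interval $5S$ lies in one $j$-exit, and no critical point of that exit is interior to its arc.

Among the $E$ smallest block lengths considered, choose one with lost length at most $56me(J)/E$. Call its blocks *fine*.

**Step 2: a region $O\subseteq J$.** There are three cases.

(a) At the root, $O$ is the whole circle.

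(b) Suppose $J$ is not the root and $e(J)\ge\delta|J|/4$. Consider the lengths $2^{-1}|J|,\dots,2^{-E}|J|$, and at these also mark the first and last block of $J$. This adds at most $8|J|$ to (3). So at one of these lengths, whose blocks we call *coarse*, the lost length is at most $88me(J)/(\delta E)$.

Let $S$ be a coarse block that is not lost and has $\kappa(S)>i$. By (V1), $A\cap S\subseteq U(\gamma_i,S)$, and $f$ does not split this set. One of the patches $\gamma_i^\pm$ on $S$ therefore agrees with $G$ on $A\cap S$, and we use it.

Let $O$ be the union of the coarse blocks that are not lost and have $\kappa=i$. Put $g=f$ on each component of $O$ and on one more coarse block at either side. Join this to $\gamma_i$ by bridges over the next two blocks. There is room, because lost stretches have at least seven blocks, or four at the ends of $J$.

(c) Suppose $J$ is not the root and $e(J)<\delta|J|/4$. The fine blocks that are lost or have $\kappa>i$ have total length less than $\delta|J|/2$. Each fine block is shorter than $\delta|J|/20$. So within $\delta|J|$ of each end of $J$ there is a fine block that is not lost, has $\kappa=i$, and is not among the outermost three. Let $O$ extend from one such block to the other, inclusive.

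Outside $O$ keep $g=\gamma_i$. By (V3), each child outside $O$ contains at most one submodule of $A$, and it has index $i$. We call it *followed*.

**Step 3: the curve on $O$.** A *run* is a maximal sequence of consecutive fine blocks in $O$ that are not lost. On a run, $\kappa$ is constant. If $\kappa\le m$, put $g=\gamma_\kappa$ on the run, and join it to $f$ by bridges over the two adjacent fine blocks at either side. On the rest of $O$ put $g=f$. In case (c), omit the two outermost bridges, since the first and last runs continue $\gamma_i$.

The bridges do not overlap. By Lemma 8.2 the result is a curve, and in cases (b) and (c) it is a patch of $\gamma_i$ on $J$.

**Step 4: blocks with $\kappa\le m$.** Let $S$ be a fine block of a run with $\kappa\le m$, and let $J'\subseteq S$ be a child. Whatever is done later, the final $g$ is a patch of $\gamma_\kappa$ on $S$. By (B), it agrees with $f$ on the bets of $S\setminus U(f,5S)$, and $U(\gamma_\kappa,S)\subseteq U(f,5S)$. Let $B$ be a submodule of $A$ in $J'$, with index $j$.

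- If $j<\kappa$, then by (V1) $B\subseteq U(\gamma_j,Z)$, where $Z$ is the $j$-exit containing $5S$. By Lemma 8.1, $f$ does not split $B$, and $B$ misses $U(f,5S)$. So $G$, $f$ and the final $g$ agree on $B$.
- If $j>\kappa$, then $B$ misses $U(\gamma_\kappa,5S)$ by (V2). By (B), both $f$ and the final $g$ agree with $\gamma_\kappa$ on $B$. By construction $\gamma_\kappa$ does not split $B$, so $G$ agrees with them too.
- If $j=\kappa$, then $B\subseteq U(\gamma_\kappa,S)\subseteq U(f,5S)$. By Lemma 8.1, no $\gamma_l$ with $i\le l<\kappa$ splits this last set. So $J'$ contains at most one such $B$, and we call it *followed*.

Every followed submodule $B$, with node $J'$ and index $j$, lies in $U(\gamma_j,J')$, and at this stage $g=\gamma_j$ on $J'$. If $B$ is active, we process it. Otherwise we use the patch $\gamma_j^\pm$ on $J'$ that agrees with $G$ on $B$.

**Step 5: blocks with $\kappa=m+1$.** Let $J'$ be a child in a run with this value. The final $g$ equals $f$ on $J'$. By (V1) and Lemma 8.1, no submodule of $A$ in $J'$ with index at most $m$ is active. So errors on $A\cap J'$ occur only in active terminal submodules.

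Consider the three half-planes above the chord and the end tangents of $f$ on $J'$. The terminal submodules split by one of them hold at most $3\varepsilon|J'|$ bets. Any other active terminal submodule lies in $U(f,J')=U(g,J')$. By (V2), its bets satisfy $\rho(x,g)\le|J'|<\min_l\rho_l(x)$. The children treated in this step, over the whole construction, are disjoint. With (2), they contribute at most $4\varepsilon N$ errors.

**Step 6: the lost length.** All other errors lie in lost fine or coarse blocks. At a processed node $J$ these have length at most $144me(J)/(\delta E)$. If a child $J'$ is counted in $e(J)$, then $f$ does not meet $\gamma_i$ on it, so no submodule of index $i$ in $J'$ is active. Processing in $J'$ therefore stops or continues with a larger index. Each position is thus counted at most $m$ times, and $\sum_Je(J)\le mN$. The total lost length is at most $144m^2N/(\delta E)\le\varepsilon N$. ∎

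The last lemma is a local-ratio argument in the style of [3]. Write $w_V$ for the part of $w$ on $V$, and $w(G)$ for the sum of the stakes in $G$.

**Lemma 11.** *Let $T=\lceil2r/\varepsilon^2\rceil$ and $k=(2r)^T$. If the assessment is $k$-reasonable, some patchwork satisfies $w(G)\ge\pi(w_V)-2\varepsilon N$.*

*Proof.* A *piece* is a non-negative combination of bets in $V$. Price and total stake are additive on pieces, since all bets on one gamble have the same sign. For a piece $p$, let $\alpha(p)$ be the amount by which rejecting all its bets falls short of $h^*(p)$. Let $\beta(p)$ be the corresponding amount for accepting them all. Replace either number by $0$ if it is less than $\varepsilon|p|$.

From the bottom up, we decompose the bets of each module $A$ into a family $\mathcal F_A$ of pieces, and find a patchwork $G_A$ of the subtree at $A$, such that
$$w(G_A)\ge\sum_{p\in\mathcal F_A}h^*(p)-\varepsilon\,\#A.\tag{4}$$
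For terminal $A$, use the single bets, and let $G_A$ consist of the positive ones.

Otherwise, for each submodule $B$, let $\alpha_B$ and $\beta_B$ be the sums of $\alpha$ and $\beta$ over $\mathcal F_B$. The *cost* of a curve is the sum of $\alpha_B$ over the submodules it wholly rejects and of $\beta_B$ over those it wholly accepts. Let $f_A$ have the least cost $\lambda=\lambda_A$. Together with the $G_B$ it defines $G_A$, and
$$w(G_A)\ge\sum_B\sum_{p\in\mathcal F_B}h^*(p)-\lambda-\varepsilon\,\#A.$$
To obtain (4) when $\lambda>0$, we merge pieces so that the sum of the values $h^*$ drops by at least $\lambda$.

For $p\in\mathcal F_B$, let $z_p$ be the larger of $\min(1,\lambda/\alpha_B)$ and $\min(1,\lambda/\beta_B)$, where the first counts as $0$ if $\alpha(p)=0$ and the second if $\beta(p)=0$. Then
$$\sum_{p\in\mathcal F_B}z_p\alpha(p)\ge\min(\alpha_B,\lambda),\qquad\sum_{p\in\mathcal F_B}z_p\beta(p)\ge\min(\beta_B,\lambda),\qquad\sum_pz_p|p|\le\frac{2r\lambda}\varepsilon.$$
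Consider the non-negative vectors, supported within the support of $z$, that give the first two sums the same values as $z$ does for every $B$. They form a bounded polytope defined by at most $2r$ equations. So $z$ is a convex combination $\sum_lc_ly^l$ of such vectors, each with at most $2r$ non-zero entries. Every curve $f$ costs at least $\lambda$, and therefore
$$\sum_py^l_p\,[h^*(p)-p(f)]\ge\lambda.$$
Let $\mathcal F_A$ consist of the pieces $(1-z_p)p$ and the merged pieces $c_l\sum_py^l_p\,p$. The sum of the values $h^*$ has dropped by at least $\lambda$, which proves (4).

Over the whole construction that sum starts at no more than $N$. It stays non-negative, because some curve rejects every bet. Hence $\sum_A\lambda_A\le N$.

Record with each piece its tree of mergers, whose leaves are weighted single bets. The step at $A$ increases the total of weight times depth by at most $2r\lambda_A/\varepsilon$. So in the final pieces, the leaves deeper than $T$ have total weight at most $\varepsilon N$. Deleting them leaves pieces $p'$ with at most $(2r)^T$ gambles, for which $\pi(p')\le h(p')\le h^*(p')$. The price of a unit bet exceeds its payoff by at most $1$. Thus $\pi(w_V)\le\sum_{p\in\mathcal F_V}h^*(p)+\varepsilon N$, and (4) finishes the proof. ∎

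*Proof of Proposition 7.* Take $G$ from Lemma 11 and $g$ from Lemma 10. Then $\pi(w_V)\le w_V(g)+7\varepsilon N$. Restoring the discarded bets gives
$$\pi(w)\le w(g)+11\varepsilon N\le h^*(w)+22\varepsilon|w|.$$
Finally, $r=\exp O(\varepsilon^{-7})$, so $k=\exp\exp O(\varepsilon^{-7})$. ∎

This completes the proof of Theorem 3.

## 8 Conclusion

For lower desirability on a finite space, a sure loss of a given rate can always be exposed by a bounded number of second-order bets, whatever is assumed about the subject's precision. Once upper desirability is admitted, this remains true for Bayesian subjects. For imprecise subjects it holds exactly when there are at most three outcomes. The failure does not need an imprecise modeller: on the finitely many gambles in the book of Section 5, lower and upper desirabilities coincide.

We do not claim that the rates or the constant $1/750$ are optimal. The results also concern only assessments of single gambles. Whether the threshold changes when the modeller assesses the joint desirability of several gambles remains open.
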